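# A Necessary and Sufficient Subcohort Size for Covariate Adjustment in the Additive Hazards Model with Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-cohort study assays only a few of the subjects who remain event-free. With a fixed number of covariates, little precision is lost once these controls greatly outnumber the cases. We determine what replaces this rule when an exposure effect must be adjusted for many covariates. We assume a rare event, a bounded additive hazard, a bounded exposure that retains variation given the other covariates, and covariate effects in a given convex symmetric class. Let $D$ be the bound on the expected number of cases that the hazard bound implies. We prove that an asymptotically unbiased estimator with the worst-case variance of the full cohort exists if and only if the subcohort size dominates both $D$ and the fat-shattering dimension of the class at every scale of order $D^{-1/2}$. A stratified case-cohort design attains this limit, and no adaptive choice of controls improves on it. For bounded linear effects of $p$ covariates on a cube, the subcohort size must dominate $D\log(e+p/D)$. For bounded polynomial effects of fixed degree $r\ge2$, it must dominate $D+p^{r-1}\min(p,D)$. The estimator requires no sparsity and no model for the exposure or the censoring.

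**Keywords:** Additive Hazards Model; Balancing Weights; Fat-Shattering Dimension; High-Dimensional Covariates; Sample Size; Stratified Case-Cohort Design

## 1 Introduction

When a disease is rare and covariates are costly, most of an assay budget would be spent on subjects who never fall ill. The case-cohort design of Prentice (1986), stratified by Borgan et al. (2000), measures covariates only on the cases and on a random subcohort. The main planning decision is the size of that subcohort. The familiar guide is that $c$ controls per case inflate the variance of a weak effect by about $1+1/c$ (Ury, 1975). In fixed dimension, the loss vanishes when controls greatly outnumber cases (see Wang, 2020, for logistic regression). The number of adjustment variables plays no part in this guidance.

The additive hazards model (Aalen, 1980; Lin & Ying, 1994) expresses an exposure effect as a difference in event rates. Kulich & Lin (2000) adapted it to case-cohort data. Ni & Cai (2018) proved an oracle property for penalized estimation under stratified sampling when the squared number of parameters is negligible relative to the cohort size. Their analysis of the Atherosclerosis Risk in Communities study had 638 cases, a subcohort of 978, and 28 candidate terms, including squares and interactions. Its main target was the effect of one exposure, C-reactive protein. This raises a design question: how large must the subcohort be for a given amount of adjustment?

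Existing high-dimensional results do not answer it. Lin & Lv (2013) studied sparse additive hazards regression, and Hou et al. (2019) obtained inference on a treatment effect with the help of a treatment model. Both use the full cohort. In linear regression, Chen & Zhang (2023) showed that additional covariate records reduce bias under a sparsity condition on the regression of the exposure on the other covariates. Armstrong et al. (2020), building on Donoho (1994), replaced sparsity by a convex constraint and used balancing weights; see also Hirshberg & Wager (2021). Those weights balance the sample on which they are computed. In a case-cohort study of a rare event, almost all cases lie outside the subcohort, so balance is needed in the population.

In this paper we give a necessary and sufficient subcohort size for any convex symmetric class of covariate effects, under the conditions of Section 2. The criterion is the worst-case variance of asymptotically unbiased estimators. The answer involves one combinatorial quantity, the fat-shattering dimension of Kearns & Schapire (1994). It shows that controls alone can pay for the complexity of the adjustment: no lower bound on the number of events per variable is required.

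The weights are a bounded version of those of Armstrong et al. (2020). To carry balance from the subcohort to the population, we adapt a forward and backward martingale argument that Aden-Ali et al. (2023) used for prediction. The lower bounds use random-sign confounding in the manner of Robins & Ritov (1997) and Robins et al. (2009), and a sparse mixture in the manner of Cai & Guo (2017).

## 2 Additive Hazards Model and Sampling Designs

A cohort of size $n$ consists of $S$ strata of sizes $n_s$. Subjects are independent, and identically distributed within strata. Time is scaled so that follow-up ends at 1. Subject $i$ of stratum $s$ has a counting process $N_{si}(t)$ with at most one jump, an at-risk indicator $Y_{si}(t)$, and predictable covariates $Z_{si}(t)=\{A_{si}(t),W_{si}(t)\}$. Here $A\in[-1,1]$ is the exposure and $W$ contains the adjustment variables.

Let $\mathcal G$ be a known class of functions of $W$. We assume that it is convex, symmetric and pointwise bounded, and that it contains the constant 1. For measurability, we assume that its members are pointwise limits of sequences from a countable subclass. The class may change with $n$.

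The subcohort consists of independent simple random samples of sizes $\tilde n_s$ from the strata, and $m=\sum_s\tilde n_s$. We use the following conditions.

**(A)** $N_{si}$ has intensity $Y_{si}(t)h_{si}(t)$, where
$$h_{si}(t)=\theta A_{si}(t)+g_s\{t,W_{si}(t)\}.\tag{1}$$
Moreover $0\le h_{si}(t)\le H$ almost surely, $|\theta|\le H$, and $g_s(t,\cdot)\in2H\mathcal G$ for all $s$ and $t$.

**(B)** For a fixed $v\in(0,1)$, every stratum satisfies
$$\int_0^1E_s\big[Y(t)\operatorname{Var}_s\{A(t)\mid W(t),Y(t)=1\}\big]\,dt\ge v .$$

**(C)** $\tilde n_s\ge c_0m$ for every $s$ and a fixed $c_0>0$.

**(D)** $H\to0$ and $D=nH\to\infty$.

The function $g_s$ includes the baseline hazard and needs no smoothness in time. Censoring may depend on the covariates. The expected number of cases is at most $D$. We write $\mathcal P$ for the set of laws satisfying (A) and (B).

The leading examples are the classes $\mathcal G_r$ of polynomials of degree at most $r$ that are bounded by 1 on $[-1,1]^p$. The usual model $h_0(t)+\beta^TZ(t)$ is covered without any sparsity restriction. Suppose that this formula is nonnegative on the whole covariate cube, as in Lu et al. (2020). Evaluating it at $-\operatorname{sgn}(\beta)$ gives $\|\beta\|_1\le h_0(t)$. Hence (A) holds with $\mathcal G_1$ and $H=2\sup_th_0(t)$.

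A *design with budget $m$* observes all stratum labels, follow-up times and event indicators, the covariates of all cases, and the covariates of at most $m$ noncases. It may choose the noncases one at a time, by any randomized rule based on the data seen so far. The stratified case-cohort design is one such design.

Finally, let $\operatorname{fat}(\varepsilon)$ be the supremum of the integers $M$ for which some points $w_1,\dots,w_M$ satisfy
$$[-\varepsilon,\varepsilon]^M\subset\{(g(w_1),\dots,g(w_M)):g\in\mathcal G\}.$$
Such points are called *shattered at scale $\varepsilon$*. For convex symmetric classes this is the usual fat-shattering dimension (Appendix A.1).

## 3 Covariate Adjustment with a Case-Cohort Design

### 3.1 Balancing weights

Choose $B>0$ and an integer $1\le k\le\min_s\min(\tilde n_s,n_s/2)$. In each stratum, put the subcohort in random order and label its first $k$ members $1,\dots,k$.

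Fix a stratum $s$, a time $t$ and $l\le k$. Let $P_l$ denote the average over subjects $1,\dots,l$ at time $t$. For $\omega\in\mathbb R^l$, put $\|\omega\|_{\mathcal G}=\sup_{g\in\mathcal G}|P_l\{\omega g(W)\}|$. The weights $\omega_{sli}(t)$, $i\le l$, maximize
$$P_l(\omega A)-\tfrac12P_l(\omega^2)-B\|\omega\|_{\mathcal G}\quad\text{subject to }|\omega_i|\le2Y_{si}(t).\tag{2}$$
The maximizer is unique by strict concavity, so permuting the subjects permutes their weights.

Let $\varphi_{sl}(t,z)$ be the weight that subject $l$ would receive if it were replaced by a subject at risk with covariate $z$. Put $\varphi_s=k^{-1}\sum_{l\le k}\varphi_{sl}$. A case is thus weighted by appending it to each initial segment of the subcohort and averaging the results.

With $n'=n-Sk$ and $\pi_s=(n_s-k)/n'$, define
$$\langle f\rangle=\sum_s\frac{\pi_s}{k}\sum_{l=1}^k\int_0^1f_{sl}(t)\,dt,\qquad \hat\kappa=\langle P_l(\omega A)\rangle,$$
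$$\hat\mu=\frac1{n'}\sum_s\sum_{i>k}\int_0^1\varphi_s\{t,Z_{si}(t)\}\,dN_{si}(t).$$
Lemma 1 in the Appendix shows that $\hat\kappa\ge0$. The estimator $\hat\theta$ is $\tilde\theta=\hat\mu/\hat\kappa$ truncated to $[-2H,2H]$, and is zero if $\hat\kappa=0$. Its estimated standard error is
$$\widehat{\mathrm{SE}}=\frac1{n'\hat\kappa}\Big[\sum_s\sum_{i>k}\int_0^1\varphi_s^2\{t,Z_{si}(t)\}\,dN_{si}(t)\Big]^{1/2}.$$

### 3.2 Properties of the estimator and the required subcohort size

We state the results here and prove them in the Appendix. The first gives a finite-sample confidence interval when $H$ is known.

**Theorem 1.** Under Condition (A), for every $x>0$, with probability at least $1-6e^{-x}$,
$$|\hat\theta-\theta|\le\frac{2H}{B}+\frac H{\hat\kappa}\Big\{4\Big(\frac xD\Big)^{1/2}+\frac{6x}D+6\Big(\frac xk\Big)^{1/2}\Big\}.\tag{3}$$

Put $\sigma_n^2=H/(nv)=H^2/(Dv)$. We say that an estimator $\check\theta$ has *full-cohort precision* if
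$$\sup_{\mathcal P}|E\check\theta-\theta|=o(\sigma_n),\qquad\sup_{\mathcal P}E(\check\theta-\theta)^2\le\{1+o(1)\}\sigma_n^2.\tag{4}$$
The first assertion of our main theorem justifies this name.

**Theorem 2.** Assume Conditions (A) to (D). Even if the entire cohort is assayed, no estimator satisfies (4) with $1+o(1)$ replaced by a constant smaller than 1. The following statements are equivalent.

(i) Some design with budget $m$ admits an estimator with full-cohort precision.

(ii) Under the stratified case-cohort design, $\hat\theta$ has full-cohort precision for some choice of $k$ and $B$.

(iii) For every fixed $\delta>0$,
$$\frac{D+\operatorname{fat}(\delta D^{-1/2})}{m}\to0 .$$

Under (iii), one can choose $k$ and $B$ so that
$$k/n\to0,\quad k/D\to\infty,\quad B^2/D\to\infty,\quad\operatorname{fat}(\delta/B)/k\to0\ \text{ for every }\delta>0,\tag{5}$$
and every such choice gives (ii). If also $h_{si}(t)\ge cH$ for a fixed $c>0$, then $(\hat\theta-\theta)/\widehat{\mathrm{SE}}\to N(0,1)$ in distribution.

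The same quantity governs designs that tolerate a constant loss of precision.

**Theorem 3.** Assume Conditions (A) to (D), and fix $K>0$.

(a) There is $C=C(v,c_0)$ such that, for large $n$, if $m\ge C\{D+\operatorname{fat}(KD^{-1/2})\}$, then some $k$ and $B$ give $\sup_{\mathcal P}E(\hat\theta-\theta)^2\le C(1+K^2)\sigma_n^2$.

(b) Suppose that a design with budget $m$ admits an estimator whose worst-case mean squared error is at most $K\sigma_n^2$ for large $n$. Then $m\ge\{D+\operatorname{fat}(C'D^{-1/2})\}/C'$ for large $n$, where $C'=C'(K,v)$.

### 3.3 Main effects, interactions and polynomial terms

Define
$$m_1(D)=D\log(e+p/D),\qquad m_r(D)=D+p^{r-1}\min(p,D)\quad(r\ge2).$$

**Theorem 4.** Assume Conditions (A) to (D) with $\mathcal G=\mathcal G_r$, where $r$ is fixed and $p=p_n\ge1$ is arbitrary.

(a) Full-cohort precision is attainable if and only if $m/m_r(D)\to\infty$.

(b) Let $r=1$, $D\le m\le n$ and $\log p\le D$. For large $n$, the minimax mean squared error over all estimators and all designs with budget $m$ is of exact order
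$$\sigma_n^2\Big\{1+\frac{\log(e+p/D)}{m/D}\Big\},$$
with constants depending only on $v$ and $c_0$. The estimator $\hat\theta$, with suitable $k$ and $B$, attains this order.

For main effects, the classical factor $1+1/c$ therefore becomes $1+\log(e+p/D)/c$ up to constants, where $c=m/D$. Interactions are much more expensive. When $p\ge D$, allowing all quadratic terms raises the critical value of $m/D$ from $\log(e+p/D)$ to $p$.

Theorem 1 also yields a selection rule in the model of Ni & Cai (2018).

**Corollary 1.** Let the hazard be $h_0(t)+\beta^TZ(t)$ with $Z(t)\in[-1,1]^d$. Suppose that it is nonnegative on that cube and that $h_0\le H/2$. Fix $\alpha\in(0,1)$ and put $x=\log(6d/\alpha)$. Treat each coordinate in turn as the exposure, use $\mathcal G_1$, and select the coordinate if the interval (3) excludes zero. Then the probability of selecting any null coordinate is at most $\alpha$.

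Suppose also that (B) holds for every coordinate. There are $c,C>0$, depending only on $v$, such that the following holds when $\min(D,k)\ge Cx$ and $B=c(k/x)^{1/2}$. With probability at least $1-2\alpha$, every coordinate with $|\beta_j|>CH\{x/\min(D,k)\}^{1/2}$ is selected with the correct sign.

## 4 Considerations in Practical Implementation

### 4.1 Choice of tuning parameters

A larger $B$ reduces the bias bound $2H/B$. If $B$ is too large, $B\mathcal G$ can interpolate the exposures in the subcohort and $\hat\kappa$ collapses. For $\mathcal G_1$, Lemma 6 shows that (5) holds whenever $k=o(n)$ and
$$D\ll B^2\ll k/\log(e+p/D).$$
The estimator does not use $v$. It needs the covariates of a case outside the subcohort only at the failure time.

### 4.2 Computing the estimator

**Step 1** Order each stratum's subcohort at random and retain its first $k$ members.

**Step 2** Solve (2) for each initial segment and compute $\hat\kappa$. With time-constant covariates, the solution changes only when a member leaves the risk set.

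**Step 3** Append each remaining case, at its failure time, to the segments of lengths $0,\dots,k-1$ in its stratum. Solve (2) and average the $k$ weights that the case receives.

**Step 4** Sum these averages to obtain $n'\hat\mu$, and compute $\hat\theta$ and $\widehat{\mathrm{SE}}$.

For $\mathcal G_1$ we have $\|\omega\|_{\mathcal G}=\max\{|P_l\omega|,\max_j|P_l(\omega W_j)|\}$, so (2) is a quadratic program. For $r\ge2$, one may use the larger class defined by (A.5) below. It obeys the same upper bound on $\operatorname{fat}$ and makes (2) a second-order cone program.

## 5 Discussion

Under Conditions (A) to (D), cases and controls have separate roles. The cases set the attainable relative precision $D^{-1/2}$. The controls must outnumber the covariate values on which the model permits arbitrary confounding of that size. If they do not, a positive fraction of the cases may have no comparable control.

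The lower bounds use time-constant covariates and hazards that are common to all strata. When $\mathcal G$ is bounded by 1, these hazards are nonnegative on the whole covariate space. The requirement is therefore not caused by the time-varying effects that (1) allows.

The results have several limitations. Full-cohort precision is a worst-case notion, and we do not claim semiparametric efficiency at every law. Informative inexpensive covariates may reduce the required subcohort in particular studies. Convexity is used in the upper bound, so the characterization does not cover exactly sparse classes. Condition (B) excludes an exposure that is a function of the adjustment terms, although Theorem 1 remains valid in that situation. Finally, the constants in (3) are conservative, and we have not studied the procedure numerically.

## Appendix: Proofs

The symbols $c$ and $C$ denote positive constants that may change between occurrences.

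### A.1 Upper bounds

The usual definition of shattering asks for levels $r_i$ and functions $g_\sigma$, $\sigma\in\{\pm1\}^M$, with $\sigma_i\{g_\sigma(w_i)-r_i\}\ge\varepsilon$. Replacing $g_\sigma$ by $(g_\sigma-g_{-\sigma})/2$ removes the levels. The convex hull of the resulting vectors has support function at least $\varepsilon\|\cdot\|_1$, so it contains $[-\varepsilon,\varepsilon]^M$. The two definitions therefore agree.

Let $[u]$ denote $u$ clipped to $[-1,1]$, and put
$$\hat v_{sl}(t)=\inf_{g\in\mathcal G}P_l\{Y(A-[Bg(W)])^2\},\qquad\hat v=\langle\hat v_{sl}\rangle,\qquad\hat q=\langle P_l\omega^2\rangle .$$

**Lemma 1.** The solution of (2) satisfies $P_l(\omega A)\ge B\|\omega\|_{\mathcal G}+\frac12P_l\omega^2+\frac12\hat v_{sl}(t)$. Consequently,
$$\langle\|\omega\|_{\mathcal G}\rangle\le\hat\kappa/B,\qquad\hat\kappa\ge(\hat q+\hat v)/2,\qquad\hat\kappa^2\ge\hat q\hat v.\tag{A.1}$$

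*Proof.* By the minimax theorem, the optimal value of (2) equals
$$\inf_g\max_\omega P_l\{\omega(A-Bg)-\omega^2/2\}.$$
Given $g$, the choice $\omega=Y(A-[Bg])$ is feasible. Since $|A|\le1$, it satisfies $\omega(A-Bg)\ge\omega^2$. The optimal value is thus at least $\hat v_{sl}(t)/2$. Averaging gives the first two inequalities in (A.1), and the second implies the third. ∎

Let $O_{si}$ be a subject's record. Let $F(\omega,O)$ be a measurable functional of a weight path and a record, possibly depending on the stratum. Define
$$F^{\rm in}=\sum_s\frac{\pi_s}k\sum_{l=1}^k\frac1l\sum_{i=1}^lF(\omega_{sli},O_{si}),$$
$$F^{\rm out}=\sum_s\frac{\pi_s}k\sum_{l=1}^kE\{F(\omega_{sll},O_{sl})\mid O_{s1},\dots,O_{s,l-1}\}.$$

**Lemma 2.** If $F$ takes values in an interval of length $L$, then for every $x>0$,
$$\Pr\{|F^{\rm out}-F^{\rm in}|>L(2x/k)^{1/2}\}\le4e^{-x}.$$

*Proof.* Fix a stratum and put $\zeta_l=F(\omega_{sll},O_{sl})$. The variables $\zeta_l-E(\zeta_l\mid O_{s1},\dots,O_{s,l-1})$ are martingale differences.

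Let $\mathcal H_l$ be generated by the symmetric functions of the first $l$ records, together with the records $l+1,\dots,k$. These σ-fields decrease in $l$. The variable $\zeta_l$ is symmetric in the first $l-1$ records, so it is $\mathcal H_{l-1}$-measurable. Exchangeability and the permutation property of (2) give
$$E(\zeta_l\mid\mathcal H_l)=l^{-1}\sum_{i\le l}F(\omega_{sli},O_{si}).$$
Hence the variables $\zeta_l-E(\zeta_l\mid\mathcal H_l)$ are martingale differences in reverse order.

Concatenate the independent strata. Then $F^{\rm out}-F^{\rm in}$ is the difference of two martingale sums, whose increments have conditional ranges of length at most $\pi_sL/k$. Since $\sum_s\pi_s^2\le1$, the Azuma–Hoeffding inequality bounds each sum by $L\{x/(2k)\}^{1/2}$ outside an event of probability $2e^{-x}$. ∎

We apply Lemma 2 to
$$F_1=\int\omega h\,dt,\qquad F_2=\int\omega^2dt,\qquad F_3=\int\omega A\,dt,$$
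with $L=4H$, $4$ and $4$, respectively.

Let $\mathcal S$ be generated by the first $k$ records of every stratum. The remaining subjects are independent of $\mathcal S$. Put $Q=\sum_s\pi_sE_s\int Y\varphi_s^2\,dt$, where the expectation is over a new subject. Each counting process jumps at most once, so
$$E(\hat\mu\mid\mathcal S)=F_1^{\rm out},\qquad\operatorname{Var}(\hat\mu\mid\mathcal S)\le HQ/n'.$$
The Cauchy–Schwarz and Jensen inequalities give $(F_3^{\rm out})^2\le Q\le F_2^{\rm out}\le4$. When $\hat\kappa>0$,
$$\hat\kappa(\tilde\theta-\theta)=(\hat\mu-F_1^{\rm out})+(F_1^{\rm out}-F_1^{\rm in})+(F_1^{\rm in}-\theta\hat\kappa).\tag{A.2}$$
The last term equals $\langle P_l(\omega g_s)\rangle$. By (A) and (A.1), its absolute value is at most $2H\hat\kappa/B$.

**Proof of Theorem 1.** Conditionally on $\mathcal S$, Bernstein's inequality bounds the first term of (A.2) by $(8Hx/n')^{1/2}+8x/(3n')$, except with probability $2e^{-x}$. Lemma 2 bounds the second by $6H(x/k)^{1/2}$, except with probability $4e^{-x}$. Now use $n'\ge n/2$ and the fact that truncation cannot increase the error. If $\hat\kappa=0$, the bound is infinite. ∎

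**Lemma 3.** Assume (B) and let $0<\eta\le1/2$. There are $c_\eta,C_\eta>0$, depending only on $\eta$ and $v$, such that $k\ge C_\eta\operatorname{fat}(c_\eta/B)$ implies
$$\Pr\{\hat v<(1-\eta)v\}\le e^{-c_\eta k}.$$

*Proof.* Mendelson & Vershynin (2003, Theorem 1) prove the following for any class of functions bounded by 1, any probability measure, and $0<\gamma<1$. The $L_2$ covering number at radius $\gamma$ is at most $(2/\gamma)^{Cd}$, where $d$ is the fat-shattering dimension at scale $c\gamma$ and the constants are absolute.

Any set shattered, in the usual sense, by $\{[Bg]:g\in\mathcal G\}$ is also shattered by $B\mathcal G$. For the clipped class we may therefore take $d=\operatorname{fat}(c\gamma/B)$.

The loss $Y(A-f)^2$ lies in $[0,4]$ and is 4-Lipschitz in $f\in[-1,1]$. Put
$$\Xi_{sl}(t)=\sup_g(E_s-P_l)\{Y(A-[Bg])^2\}.$$
Symmetrization and the maximal inequality for a finite cover give
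$$E\,\Xi_{sl}(t)\le8\gamma+C\{d\log(2/\gamma)/l\}^{1/2}.$$
Take $\gamma=\eta v/32$. Since $\sum_{l\le k}l^{-1/2}\le2k^{1/2}$, the hypothesis gives $E\langle\Xi\rangle\le\eta v/2$ for suitable constants.

Changing record $i$ of stratum $s$ changes $\langle\Xi\rangle$ by at most $(4\pi_s/k)\sum_{l=i}^kl^{-1}$. The squares of these bounds sum to at most $32/k$, because $\sum_{l,l'\le k}1/\max(l,l')\le2k$. McDiarmid's inequality now gives $\Pr(\langle\Xi\rangle>\eta v)\le\exp(-\eta^2v^2k/64)$. Finally, (B) implies $\hat v\ge v-\langle\Xi\rangle$. ∎

**Lemma 4.** Assume (A) and the hypotheses of Lemma 3. After enlarging $C_\eta$,
$$\{E(\hat\theta-\theta)^2\}^{1/2}\le e_n:=\Big\{\frac{(1+18\eta)H}{n'v}\Big\}^{1/2}+\frac{2H}B+\frac{C_\eta H}{k^{1/2}},$$
$$|E\hat\theta-\theta|\le\frac{2H}B+\frac{C_\eta H}{k^{1/2}}+\frac{e_n^2}H .$$

*Proof.* The event $\mathcal E=\{\hat v\ge(1-\eta)v,\ F_2^{\rm out}\le\hat q+\eta v\}$ belongs to $\mathcal S$. Lemmas 2 and 3 give $\Pr(\mathcal E^c)\le C_\eta/k$. On $\mathcal E$, (A.1) gives $\hat\kappa\ge v/4$ and
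$$Q/\hat\kappa^2\le1/\hat v+16\eta/v\le(1+18\eta)/v .$$
Lemma 2 also gives $E(F_1^{\rm out}-F_1^{\rm in})^2\le CH^2/k$. Apply Minkowski's inequality to (A.2) on $\mathcal E$, and use $|\hat\theta-\theta|\le3H$ on $\mathcal E^c$. This proves the first bound, and also $E\{(\tilde\theta-\theta)^2I_{\mathcal E}\}\le e_n^2$.

For the bias, the first term of (A.2) has conditional mean zero. Truncation occurs only when $|\tilde\theta-\theta|>H$, so $|\hat\theta-\tilde\theta|\le(\tilde\theta-\theta)^2/H$. The second bound follows. ∎

### A.2 Lower bounds

Write $\mathsf h^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$. Suppose that $P_0$ and $P_1$ are mixtures of data laws from $\mathcal P$, with $\theta=0$ and $\theta=\theta_1>0$, respectively. Let an estimator have worst-case mean squared error $R$ and worst-case absolute bias $b_*$. Factoring $dP_1-dP_0$ and applying the Cauchy–Schwarz inequality gives
$$\theta_1-2b_*\le\mathsf h\,(2R^{1/2}+\theta_1).\tag{A.3}$$
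Since $b_*\le R^{1/2}$, it follows that
$$\mathsf h\le1/2\quad\Longrightarrow\quad R^{1/2}\ge\theta_1/6.\tag{A.4}$$

**Lemma 5.** Assume (D). Fix $u>0$, real numbers $b$ and $y$, $a\in(0,1]$ and $\rho\in[0,1)$, with $a^2(1-\rho^2)>v$. Suppose that either

- $b=\rho=0$, or
- $|b|\le\delta/2$ and $2\le2M\le\operatorname{fat}(\delta D^{-1/2})$, for a fixed $\delta>0$ and an integer $M=M_n$.

For large $n$ there are mixtures as above, with $\theta_1\sim uH/(aD^{1/2})$, such that every design with budget $m$ satisfies
$$4\mathsf h^2\le(u-y-\rho b)^2+f_n(1-\rho^2)b^2+\{1+o(1)\}\frac mDy^2+o(1).$$
Here $f_n=1-(1-1/M)^{m+D}$, and the term containing it is absent in the first case.

*Proof.* *Construction.* All strata have the same law, and censoring occurs only at time 1. Let $\nu(U,V)=(1+\rho UV)/4$ on $\{\pm1\}^2$. Put
$$\psi=\frac{uU-bV}{D^{1/2}},\qquad\bar h=\frac{H}{1+(u+|b|)D^{-1/2}} .$$
Under the null, $(U,V)$ has law $\nu$ and the hazard is $\bar h$. Under the alternative, the law of $(U,V)$ is proportional to $\nu\,(1-yUD^{-1/2})e^{\bar h\psi}$ and the hazard is $\bar h(1+\psi)$. The exposure is $A=aU$.

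In the first case, $W$ is constant. In the second, label $2M$ shattered points as $w_{j,\pm1}$, $j\le M$. Given $\sigma\in\{\pm1\}^M$, each subject draws an independent uniform label $J\le M$ and has $W=w_{J,\sigma_JV}$. Under both hypotheses we mix over uniform $\sigma$.

For each $\sigma$, shattering provides $g_\sigma\in\mathcal G$ with $g_\sigma(W)=\delta VD^{-1/2}$. The nuisance part of the alternative hazard is then $\bar h\{1-(b/\delta)g_\sigma\}\in2H\mathcal G$, so (A) holds. The integral in (B) tends to $a^2(1-\rho^2)>v$. Also $\theta_1=\bar hu/(aD^{1/2})$.

*Reduction.* Fix $\sigma$. Given the outcomes, the covariates of the noncases are independent and identically distributed. Any design can therefore be simulated from the event indicators, the records of the cases, and $m$ independent draws from the noncase law.

Call one of these records *isolated* if no other has the same label $J$. After mixing over $\sigma$, the sign $\sigma_JV$ of an isolated record is an independent fair coin. The data can thus be simulated from a reduced experiment that reveals:

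- the event indicators and the failure times;
- $J$ and $U$ for every record;
- $V$ for the records that are not isolated.

The simulation is the same under both hypotheses, so it suffices to bound $\mathsf h$ in the reduced experiment.

*Distance.* The likelihood ratio for $(U,V)$ in a noncase is $1-yUD^{-1/2}$. Each of the $m$ draws therefore has squared Hellinger distance at most $\{1+o(1)\}y^2/(4D)$.

For a case failing at time $t$, the likelihood ratio is proportional to
$$(1-yUD^{-1/2})(1+\psi)e^{(1-t)\bar h\psi}=1+\frac{(u-y)U-bV}{D^{1/2}}+o(D^{-1/2}),$$
uniformly in $(t,U,V)$. The linear term has null mean zero, so the normalizing constant is $1+o(D^{-1/2})$. This constant is also the ratio of the odds of being a case under the two hypotheses. Hence the squared distance between the laws of all $n$ event indicators is $nH\,o(1/D)=o(1)$.

Under $\nu$, $E(V\mid U)=\rho U$. An isolated case thus contributes $\{(u-y-\rho b)^2+o(1)\}/(4D)$. Any other case contributes an additional $\{(1-\rho^2)b^2+o(1)\}/(4D)$.

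Given the indicators and labels, the records are independent, and squared Hellinger distance is subadditive over them. The expected number of cases is at most $D$. By Jensen's inequality, a given case fails to be isolated with probability at most $f_n$. Taking expectations, and using the triangle inequality to account for the indicators, proves the lemma. ∎

### A.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Suppose that (iii) holds. Choose $a_n\to0$ so slowly that
$$D+\operatorname{fat}(a_n^2D^{-1/2})=o(a_nm).$$
Then $k=\lfloor a_nm\rfloor$ and $B=D^{1/2}/a_n$ satisfy (5), and (C) makes $k$ admissible for large $n$.

Under (5) we have $n'/n\to1$, and Lemma 4 applies eventually for each fixed $\eta$. Letting $n\to\infty$ and then $\eta\to0$ gives (4). Thus (iii) implies (ii), which clearly implies (i).

For normality, suppose that $h_{si}\ge cH$. The conditional variance $V_n$ of $n'\hat\mu$ lies between $n'(cHQ-4H^2)$ and $4D$. Lemmas 1 to 3 give $Q\ge(F_3^{\rm out})^2\ge v^2/25$ with probability tending to one. Hence $V_n$ is of exact order $D$.

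The summands of $n'\hat\mu$ are bounded and conditionally independent, so the Berry–Esseen theorem applies to the first term of (A.2). After multiplication by $n'$, the other two terms are $O_p(Dk^{-1/2}+D/B)=o_p(D^{1/2})$. The sum of squared weights in $\widehat{\mathrm{SE}}$ has conditional mean $V_n+O(DH)$ and conditional variance $O(D)$, so its ratio to $V_n$ tends to one. Finally, $\Pr(\hat\theta\ne\tilde\theta)\to0$. This proves the normal limit.

For the lower bounds, consider an estimator with $b_*=o(\sigma_n)$ and $R\le\{K_0+o(1)\}H^2/D$. Apply (A.3) and Lemma 5 to the parameters $\epsilon(u,b,y)$. Let $n\to\infty$ and then $\epsilon\to0$. Along any subsequence on which $f_n\le f$ and $m/D\le\lambda$, this gives
$$u^2/a^2\le K_0\{(u-y-\rho b)^2+f(1-\rho^2)b^2+\lambda y^2\}.$$
No bound on $m/D$ is needed if $y=0$. Take $u=1$ and $v'\in(v,1)$, and let $v'\downarrow v$ in each of the following cases.

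1. Take $a^2=v'$ and $b=\rho=y=0$. Then $K_0\ge1/v$ for every budget. This is the first assertion of the theorem.

2. Suppose that $m/D\le\lambda$ along a subsequence. Take $a^2=v'$, $b=\rho=0$ and $y=1/(1+\lambda)$. Then $K_0\ge(1+1/\lambda)/v$.

3. Suppose that $m/D\to\infty$, but $\operatorname{fat}(\delta D^{-1/2})\ge cm$ along a subsequence. With $M=\lfloor cm/2\rfloor$, we eventually have $f_n\le f$ for some $f<1$. Take $a=1$, $y=0$ and $b=\rho=(1-v')^{1/2}$. Then
$$K_0\ge\frac1{v\{v+f(1-v)\}}>\frac1v .$$

Statement (i) allows $K_0=1/v$. It therefore excludes cases 2 and 3, and so implies (iii). ∎

**Proof of Theorem 3.** For (a), apply Lemma 4 with $\eta=1/2$, $k=\lfloor c_0m/2\rfloor$ and $B=c_\eta D^{1/2}/K$.

For (b), put $u=7(K/v)^{1/2}$ and $v'=(1+v)/2$. By (A.4), every pair from Lemma 5 with this $u$ must eventually have $4\mathsf h^2>1$.

The choice $a=1$, $b=\rho=0$, $y=u$ gives $m\ge D/(2u^2)$. Next take $a=1$, $y=0$, $\rho=(1-v')^{1/2}$, $b=u/\rho$ and $\delta=2b$. Since $f_n\le(m+D)/M$, every admissible $M$ satisfies $M\le2b^2(m+D)$. Thus $\operatorname{fat}(2bD^{-1/2})\le4b^2(m+D)+1$. These two bounds prove (b). ∎

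### A.4 Polynomial classes

Shattering dimensions of classes of linear functionals were studied by Mendelson & Schechtman (2004). The upper bound below combines Littlewood's mixed-norm argument with the Gaussian measure method of Gluskin (1989). Constants in this subsection may depend on $r$.

**Lemma 6.** (a) If $\mathcal G_r$ shatters $M$ points at scale $\varepsilon$, then $M\varepsilon^2\le Cp^{r-1}\log(e+p/M)$.

(b) For $\varepsilon\le c$, we have $\varepsilon^{-2}+\operatorname{fat}(\varepsilon)\asymp m_r(\varepsilon^{-2})$, uniformly in $p$.

*Proof.* (a) The homogeneous parts of $g\in\mathcal G_r$ are bounded by $C$, because they are the coefficients of the bounded polynomial $t\mapsto g(tw)$ on $[-1,1]$. By polarization, $g(w)=T(x,\dots,x)$, where $x=(1,w)$ and $T$ is an $r$-linear form bounded by $C$ on the product of unit cubes.

Let $T_j$ be the array of coefficients whose first index is $j$. Put independent random sign vectors in the last $r-1$ arguments of $T$, and maximize over the first. Repeated use of Khintchine's inequality gives
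$$\sum_{j=0}^p\|T_j\|_2\le C.\tag{A.5}$$
For shattered points $w_1,\dots,w_M$ and every $z\in\mathbb R^M$, it follows that
$$\varepsilon\|z\|_1\le C\max_j\Gamma_j(z),\qquad\Gamma_j(z)=\Big\|\sum_iz_ix_{ij}x_i^{\otimes(r-1)}\Big\|_2 .$$

Let $z$ be standard Gaussian, and put $\Sigma^2=M(p+1)^{r-1}$. Each $\Gamma_j$ is $\Sigma$-Lipschitz with mean at most $\Sigma$. Hence $\Pr\{\Gamma_j>(1+t)\Sigma\}\le e^{-t^2/2}$. Take $t^2=2\log\{e+(p+1)/M\}$.

The Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures (Royen, 2014). Therefore
$$\Pr\{\max_j\Gamma_j\le(1+t)\Sigma\}\ge(1-e^{-t^2/2})^{p+1}\ge e^{-2M}.$$
On the other hand, $\Pr(\|z\|_1\le cM)\le(2cM)^M/M!<e^{-2M}$ for small $c$. Some $z$ thus has $\|z\|_1>cM$ and $\max_j\Gamma_j\le(1+t)\Sigma$. This proves (a).

(b) For the upper bound with $r=1$, apply (a) when $M\ge\varepsilon^{-2}$. For $r\ge2$, apply it when $M\ge p$, and use also the dimension bound $M\le(p+1)^r$. Smaller values of $M$ already satisfy the claim.

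*Lower bound for $r=1$.* We may assume that $p\varepsilon^2\ge1$. Put $q=\lfloor(0.4/\varepsilon)^2\rfloor$, $q'=\lfloor cq\rfloor$ and $L=\lfloor\log_2(p/q)\rfloor$.

There is a $q'\times q$ sign matrix $X$ with $\|X^Tz\|_1\ge0.4q\|z\|_2$ for all $z$. Indeed, take independent signs. For each unit vector $z$, Khintchine's inequality and sub-Gaussian concentration put $q^{-1}\|X^Tz\|_1$ in $[0.6,1.1]$, except with probability $2e^{-c'q}$. A union bound over a $0.1$-net of size at most $21^{q'}$ proves the claim when $c$ is small.

Index $q2^L\le p$ of the coordinates by $(j,\tau)\in\{1,\dots,q\}\times\{\pm1\}^L$. For $i\le q'$ and $l\le L$, let the point $w_{il}$ have coordinate $X_{ij}\tau_l$ at $(j,\tau)$, and zeros elsewhere. For any array $z$ with columns $z_l$,
$$\Big\|\sum_{i,l}z_{il}w_{il}\Big\|_\infty=\max_j\sum_l|(X^Tz_l)_j|\ge0.4\sum_l\|z_l\|_2\ge\varepsilon\|z\|_1 .$$
By duality, the linear functions whose coefficients have $\ell_1$ norm at most 1 shatter these $q'L$ points at scale $\varepsilon$. Since $q'L\asymp\varepsilon^{-2}\log(e+p\varepsilon^2)$, the bound follows.

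*Lower bound for $r\ge2$.* We may assume that $p$ exceeds a large constant. Put $q=\lfloor p/r\rfloor$, and let $q^{r-1}\le M\le c_1q^r$. Draw points $w_i=(w_i^1,\dots,w_i^r)$ whose blocks are independent sign vectors of length $q$, and set any remaining coordinates to zero. With independent signs $\sigma_i$, define
$$G_\sigma(w)=\sum_{i=1}^M\sigma_i\prod_{j=1}^r\frac{(w_i^j)^Tw^j}{q^{1/2}} .$$
At a vertex $w$, the summands $\xi_i$ are independent, identically distributed and symmetric, with $\|\xi_i\|_s\le s^{r/2}$ for $s\ge2$. For such sums with $M\ge q\ge2$, Latała (1997, Corollary 2) gives
$$\Big\|\sum_{i\le M}\xi_i\Big\|_q\le C\sup_{2\le s\le q}\frac qs\Big(\frac Mq\Big)^{1/s}\|\xi_1\|_s .$$
After substituting $s^{r/2}$, the logarithm of the expression is convex in $\log s$, so its maximum is at an endpoint. Hence
$$\|G_\sigma(w)\|_q\le C\{(qM)^{1/2}+q^{r/2}\}\le C(qM)^{1/2}.$$
The multilinear function $G_\sigma$ attains its maximum modulus at one of $2^{rq}$ vertices. Thus $E\sup|G_\sigma|\le C(qM)^{1/2}$.

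Also, $\sigma_iG_\sigma(w_i)$ has mean $q^{r/2}$ and variance $M-1$. It falls below $q^{r/2}/2$ with probability at most $4c_1$. Choose $c_1$ small. By Markov's inequality and Fubini's theorem, we can fix the points so that at least half of all $\sigma$ have the following property: some $g\in\mathcal G_r$ satisfies
$$\sigma_ig(w_i)\ge\varepsilon_0:=c_2(q^{r-1}/M)^{1/2}$$
outside an exceptional set of at most $0.01M$ indices.

There are at most $2^{0.09M}$ exceptional sets. One of them therefore serves for sign vectors with at least $2^{0.9M-1}$ distinct restrictions to its complement. The Sauer–Shelah lemma gives $\operatorname{fat}(\varepsilon_0)\ge M/10$. Taking $M=\lfloor\min(c_1q^r,c_2^2q^{r-1}\varepsilon^{-2})\rfloor$ completes the proof. ∎

**Proof of Theorem 4.** Part (a) follows from Theorem 2 and Lemma 6(b), because $m_r(D/\delta^2)\asymp m_r(D)$ for each fixed $\delta$.

For (b), put $\Lambda=\log(e+p/D)$. Take $\eta=1/2$, $k=\lfloor c_0m/2\rfloor$ and $\varepsilon^2=C\Lambda/m$. Since $m\ge D$, Lemma 6(a) gives $C_\eta\operatorname{fat}(\varepsilon)\le k$ when $C$ is large. Lemma 4 with $B=c_\eta/\varepsilon$ gives the upper bound.

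Lemma 5 with $a=1$, $u=1/2$ and $b=\rho=y=0$, together with (A.4), gives the lower bound $cH^2/D$. This suffices when $p/D$ is at most any given constant. It remains to prove the lower bound $cH^2\Lambda/m$ when $p/D$ is large.

Put
$$q=\lceil(10D/\Lambda)^{1/2}\rceil,\qquad\rho^2=\frac{(1-v)D}{2m},\qquad u=\frac{\rho}{2q}.$$
Since $\log p\le D$, we have $q^2\le40D/\Lambda$. Form $q$ disjoint blocks of $\lfloor p/q\rfloor$ coordinates. Choose one coordinate uniformly from each block, and let $V$ be the average of the chosen coordinates of $W$.

Under the alternative, $(A,W)$ has density $1+\rho AV$ relative to the uniform law on $\{\pm1\}^{p+1}$. With $\psi=uA-V/2$, the failure and censoring hazards are $H(1+\psi)/2$ and $H(1-\psi)/2$. Under the null, $(A,W)$ is uniform and both hazards equal $H/2$. These laws belong to $\mathcal P$ for large $n$, and
$$\theta_1=Hu/2\ge cH(\Lambda/m)^{1/2}.$$

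Under every one of these laws, the exit time has hazard $H$ and is independent of the covariates and the type of exit. We may therefore condition on the exit times. At most $2D$ subjects exit before time 1, except with probability at most $1/D$. Reveal the covariates of all of them, and of $m$ further independent subjects. Every design with budget $m$ can be simulated from these data.

A further subject has likelihood ratio $1+\rho AV$. Code the type of an exit as $\chi=\pm1$. An exiting subject has likelihood ratio
$$(1+\rho AV)(1+\chi\psi)=1+\rho AV-\chi\Big\{\frac\rho2A\Big(V^2-\frac1q\Big)+\Big(\frac12-\rho u\Big)V\Big\}.$$
Let $V'$ arise from an independent choice of coordinates, $I$ of which coincide with those of $V$. Under the null, given both choices,
$$E(VV')=I/q^2,\qquad\operatorname{Cov}(V^2,V'^2)=2I(I-1)/q^4 .$$
The expected product of the two likelihood ratios is thus $1+\rho^2I/q^2$ for a further subject, and at most $1+2I/q^2$ for an exiting subject.

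The variable $I$ is binomial with $q$ trials and success probability $1/\lfloor p/q\rfloor$. With at most $2D$ exits, the second moment of the mixture likelihood ratio is therefore at most
$$E\exp(5DI/q^2)\le E\exp(\Lambda I/2)\le\exp\{80(D/p)(e+p/D)^{1/2}\}.$$
This is at most $9/8$ when $p/D$ is large. Squared Hellinger distance is at most the chi-squared divergence, so $\mathsf h^2\le1/8+2/D\le1/4$ for large $n$. Now (A.4) completes the proof. ∎

**Proof of Corollary 1.** Condition (A) holds for each coordinate, as shown in Section 2. By Theorem 1 and a union bound, all $d$ intervals cover with probability at least $1-\alpha$. This proves the first claim.

Lemma 6(a) gives $\operatorname{fat}(\varepsilon)\le Cx/\varepsilon^2$. Thus Lemma 3 applies with $\eta=1/2$ when $c$ is small. If $k\ge Cx$, then by (A.1) all $d$ values of $\hat\kappa$ are at least $v/4$ with probability at least $1-\alpha$. On this event every interval has length at most $CH\{x/\min(D,k)\}^{1/2}$, which proves the second claim. ∎
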